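# Learning Score–Uncertainty Decision Boundaries at Nearly the Cost of One Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Recall at a given precision can improve when the score threshold varies with uncertainty. Such a boundary has one free threshold per uncertainty level, so it is usually fitted on a few bins. We show that, in the count model of Arora et al. (2023), all the thresholds can be learned at nearly the cost of one. With $N$ hold-out points and negatives undersampled by a factor $\tau$, our algorithm has regret $O(\sqrt{\tau/N}\log N)$ against the best boundary. The score is arbitrary, as is the joint distribution of features, evidence and positivity. The result extends to a separate classifier from any VC class at each level, and is optimal up to logarithmic factors. In contrast, fitting hold-out labels within bins can incur regret $\Omega(N^{-1/4})$ however the bins are chosen. We also determine the optimal rates in two settings without the count model.

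## 1 Introduction

Systems for fraud detection and click prediction act on inputs whose histories differ greatly in length. One account has been observed three times and another three million times. The usual practice is to apply one score threshold to both, chosen on a hold-out set to meet a precision bound.

Arora et al. (2023) showed that this loses recall, because the bias of the score depends on the evidence behind it. They proposed a two-dimensional boundary with one threshold per uncertainty bin. In their experiments, coarse bins miss much of the gain and fine bins overfit. They leave the joint choice of bins and boundary open.

This trade-off appears unavoidable, since unbinned boundaries have infinite VC dimension. We examine it through four questions.

**RQ1:** How much hold-out data does the best unbinned boundary require?

**RQ2:** Can a good choice of bins attain that rate?

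**RQ3:** What does undersampling cost?

**RQ4:** What is possible when uncertainty does not come from label counts?

Our main observation is that a hold-out point with evidence $n$ carries $n+1$ labels, which are exchangeable after reweighting. Using all of them reduces the variance of the relevant comparisons by a factor of about $n/\tau$. The cost of the infinitely many thresholds then becomes a truncated harmonic sum.

**Contributions.**

1. We compete with a separate classifier at every evidence level, each from a class of VC dimension $d$, with regret $O(\sqrt{\tau d/N}\log N)$. No relation between levels is assumed (Theorem 5.3). The guarantee extends to all precision bounds at once and to unknown $\tau$ (Corollary 5.4).
2. We prove a lower bound that matches up to logarithmic factors (Theorem 5.1).
3. We show that no choice of bins improves the worst-case rate of label fitting beyond $N^{-1/4}$ (Theorem 5.2).
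4. For general models, the optimal rate is $N^{-1/2}$ when the amount of evidence is independent of its content and inputs can be rescored. It is $N^{-1/3}$ when only nested ROC curves are assumed (Theorems 5.5 and 5.6).

## 2 Related Work

**Uncertainty-based Decision Making.** Arora et al. (2023) analyse Posterior Networks (Charpentier et al., 2020) under a Beta prior shared by all regions. Their dynamic programs are optimal on the hold-out set for given bins, and their MIST algorithm uses isotonic regression within bins. We study performance on new data.

**Empirical Bayes.** Using an extra binomial trial to identify a posterior mean goes back to Robbins (1956). Johns and Van Ryzin (1971) give rates for two-action problems, and Ignatiadis et al. (2023) use replicates as labels. Dependence between precision and parameter has been handled by grouping similar variances (Weinstein et al., 2018) or through a smooth location-scale model (Chen, 2022). We leave it unrestricted.

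Our smoothing step builds on Fourier kernels for empirical Bayes (Zhang, 1997) and smoothed Good–Turing estimation (Acharya et al., 2013). Its closest precedent is Chen et al. (2025), who estimate the utility of Gaussian threshold rules almost without bias and optimize over one class of bounded complexity. We construct a binomial counterpart whose range shrinks with the evidence, which lets us compete with an infinite product of classes.

**Score Recalibration.** Ciosek et al. (2026) calibrate a predicted mean and variance after perturbing both. Li and Yang (2026) recalibrate many groups using a shared shape. Our main theorem needs neither perturbation nor shared structure.

## 3 Relationship between Test Positivity and Evidence

**Notation.** $B_{n,\varphi}$ is the probability mass function of $\mathrm{Bin}(n,\varphi)$. The letters $c,C$ denote positive absolute constants that may change between lines. We assume the usual measurability of suprema.

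### 3.1 Background: Data Generation

An input region has side information $z$, evidence $n\in\{0,1,\dots\}$ and true positivity $\theta\in[0,1]$. A *population* is any joint law of $(z,n,\theta)$. Training negatives are kept at rate $1/\tau$, where $\tau\ge1$. Given $(z,n,\theta)$, the positive training count $a$ and the test label $y$ are independent, with

$$a\sim\mathrm{Bin}(n,\varphi),\qquad \varphi=\frac{\tau\theta}{1+(\tau-1)\theta},\qquad y\sim\mathrm{Bernoulli}(\theta).$$

The hold-out set consists of $N$ independent copies of $(z,n,a,y)$. We call $n$ the *level*. A larger level means lower uncertainty.

This is the process of Arora et al., with side information added and the shared Beta prior removed. Dependence between $n$ and $\theta$ matters because undersampling itself creates it: a region keeps an expected fraction

$$\nu=\theta+(1-\theta)/\tau$$

of its examples.

The score may be any function $s(z,n,a)$ that we can evaluate. Examples include the posterior mean $(a+\alpha)/(n+\alpha+\beta)$ and a fixed network with count features.

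### 3.2 The Test Label as an Additional Training Label

**Lemma 3.1.** *Let $M=n+1$. For every function $F$, every $t\in[0,1]$ and $0\le j\le n$,*

$$E[\tau^{y-1}F(a+y)\mid z,n,\theta]=\nu\sum_kF(k)B_{M,\varphi}(k),\tag{1}$$

$$(\theta-t)B_{n,\varphi}(j)=\frac{\nu}{M}\Big[(1-t)(j+1)B_{M,\varphi}(j+1)-t\tau(M-j)B_{M,\varphi}(j)\Big].\tag{2}$$

**Interpretation.** The left side of (2) is the gain from accepting count $j$ at cost $t$. By (1), it can be estimated from $a+y$ without knowing the prior. Near the decision boundary, the two coefficients in (2) almost cancel. Smoothing turns this cancellation into a reduction in variance. The proof is in Appendix A.

## 4 2-D Decision Boundary Learning Problem

A rule $h$ accepts an input with probability $h(z,n,a)$. Define

$$TP(h)=E[yh],\qquad FP(h)=E[(1-y)h],\qquad U_t(h)=(1-t)TP(h)-t\,FP(h).$$

Recall is $TP(h)/E[y]$. The precision bound $\sigma$ is the constraint $U_\sigma(h)\ge0$.

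**2D Boundary Learning Problem.** For each level $n$, let $\mathcal H_n$ be a class of classifiers of $(z,a)$ with VC dimension at most $d$, where $d\ge1$. Let $\mathcal H$ contain every rule that uses some $h_n\in\mathcal H_n$ at each level. From the hold-out set, find a rule $\hat h$ with small regret

$$\mathrm{Reg}_t(\hat h)=\sup_{h\in\mathcal H}U_t(h)-U_t(\hat h).$$

Score thresholds have $d=1$ and give all boundaries $\mathbb 1[s\ge b(n)]$. If there is no side information and the score increases in $a$, these include the best of all functions of $(n,a)$, by the monotone likelihood ratio of the binomial family. The benchmark then also dominates every boundary based on posterior entropy.

**Connection to Recall at a Precision Bound.** Small regret at all costs controls the whole precision-recall trade-off.

**Lemma 4.1.** *Let $\mathcal F$ be a finite family of rules such that $\min_{h\in\mathcal F}\mathrm{Reg}_t(h)\le\varepsilon$ for every $t\in[0,1]$. Estimate their $TP$ and $FP$ on $N$ fresh points, and put $\varepsilon'=\sqrt{\log(4N|\mathcal F|)/(2N)}$. Among mixtures of $\mathcal F$ with estimated $U_\sigma\ge\varepsilon'$, output one with the largest estimated $TP$. If there is none, reject all inputs.*

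*With probability at least $1-1/N$, for all $\sigma$ simultaneously, the output meets the precision bound and has $TP\ge TP(h^*)-\varepsilon-2\varepsilon'$ for every $h^*\in\mathcal H$ with $U_\sigma(h^*)\ge\varepsilon+2\varepsilon'$.*

## 5 2-D Decision Boundary Algorithms

### 5.1 Hardness Results

The first result applies to every algorithm. Proofs are in Appendix B.

**Theorem 5.1.** *If $N\ge C\tau d$, there are classes $\mathcal H_n$ of VC dimension $d$ such that every algorithm has, on some population,*

$$E\,\mathrm{Reg}_{1/2}\ge c\sqrt{\frac{\tau d}{N}\log\frac{N}{\tau d}}.$$

*For $d=1$, this holds for the thresholds of any score.*

A *binned fit* partitions the levels into intervals. In each interval it picks the score threshold with the largest empirical $U_{1/2}$, from a candidate set that includes rejecting everything. With bins formed on evidence, thresholding MIST at $1/2$ is such a fit.

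**Theorem 5.2.** *Let $\tau=1$ and $s=(a+\alpha)/(n+\alpha+\beta)$, with $\alpha,\beta\ge0$ fixed. For all large $N$, there is a population on which every binned fit has $E\,\mathrm{Reg}_{1/2}\ge cN^{-1/4}$. This holds even if the bins and candidates are chosen with knowledge of both the data and the population.*

### 5.2 Virtual-Count Algorithm

Assume $N\ge16$ and $1\le\tau\le N$, and fix $t\in(0,1)$. Put

$$\ell=4\log N,\qquad Z=1-t+t\tau,\qquad \mu=t\tau/Z.$$

Thus $\theta>t$ exactly when $\varphi>\mu$. At level $n$, put

$$M=n+1,\quad v=M\mu(1-\mu),\quad W=\sqrt{2v\ell}+\ell+1,\quad J=\{0\le j\le n:|j-M\mu|\le W\}.$$

Counts outside $J$ essentially settle the decision. Inside $J$ we use a kernel $\kappa$ on the integers. If $v\le200\ell$, let $\kappa(r)=\mathbb 1[r=0]$. Otherwise let

$$\kappa(r)=\frac{\cos2\Omega r-\cos3\Omega r}{\pi\Omega r^2}\,e^{-r^2/(2v)},\qquad \Omega=\pi\sqrt{\ell/v},$$

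with $\kappa(0)$ defined by continuity.

We replace each hold-out point by *virtual points* $(z,j)$, $j\in J$. With $k=a+y$, their signed weights are

$$w_j(a,y)=\frac{\tau^{y-1}}{M}\Big[(1-t)(j+1)\kappa(j+1-k)-t\tau(M-j)\kappa(j-k)\Big].\tag{3}$$

> **Algorithm 1: Virtual-Count Multi-Thresholds [VCMT]**
>
> **Input:** hold-out set, rate $\tau$, cost $t$. **Output:** a rule $\hat h_n$ for each level $n$.
>
> 1. If $M<\tau\ell$, return an $h\in\mathcal H_n$ maximizing $\sum_{i:n_i=n}(y_i-t)h(z_i,a_i)$.
> 2. Otherwise choose $h_n\in\mathcal H_n$ maximizing $\sum_{i:n_i=n}\sum_{j\in J}w_j(a_i,y_i)h_n(z_i,j)$. If $M>\tau N$, any $h_n$ will do.
> 3. Return $\hat h_n(z,a)=h_n(z,a)$ for $a\in J$, and $\hat h_n(z,a)=\mathbb 1[a>M\mu]$ for $a\notin J$.

At most $N$ levels require optimization. For thresholds, each optimization is a sort and a scan, so the running time is polynomial in $N$.

Our main result also allows the count model to hold only approximately. Its proof is in Appendix C.

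**Theorem 5.3.** *Suppose the law of $(z,n,a,y)$ is within total variation distance $\rho$ of the law generated by some population with rate $\tau$. With probability at least $1-\delta$, VCMT satisfies*

$$\mathrm{Reg}_t(\hat h)\le C\left(\sqrt{\frac{\tau d}{N}}\,\log N+\sqrt{\frac{\log(1/\delta)}{N}}+\rho\right).$$

**Corollary 5.4.** *Consider any population with an unknown rate $\tau\in[1,N]$, and let $\varepsilon=C\sqrt{\tau d/N}\log N$. There is an algorithm using $2N$ hold-out points that, with probability at least $1-2/N$, does the following for all $\sigma$ simultaneously. It returns a rule that meets the precision bound $\sigma$ and has*

$$TP\ge TP(h^*)-\varepsilon\quad\text{for every }h^*\in\mathcal H\text{ with }U_\sigma(h^*)\ge\varepsilon.$$

### 5.3 Other Algorithms

We now drop the count model. Proofs are in Appendix D.

**Rescoring with Less Evidence.** Suppose a label $y$ and a sequence $e=(e_0,e_1,\dots)$ have an arbitrary joint law. We observe $e_0,\dots,e_n$, where $n$ is independent of $(e,y)$. The class $\mathcal H_n$ acts on this prefix.

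To fit level $n$, take all hold-out points with $n_i\ge n$, truncate them to level $n$, and maximize empirical $U_t$. A similar reuse of samples at higher noise levels appears in diffusion training (Daras et al., 2025).

**Theorem 5.5.** *This procedure has $E\,\mathrm{Reg}_t\le C\sqrt{d/N}$. For thresholds, the rate $N^{-1/2}$ is optimal.*

This covers the count model whenever $(z,\theta)$ is independent of $n$, with truncation performed by sampling the training labels without replacement. The factors $\tau$ and $\log N$ in Theorem 5.1 are therefore caused by dependence.

**Percentiles Only.** Suppose instead that we observe only the label, the uncertainty percentile $u$, and the score percentile $r$ within that uncertainty level. Thus $(u,r)$ is uniform on $[0,1]^2$. Let $\eta(u,r)=E[y\mid u,r]$.

Call the model *nested* if $\eta$ is nondecreasing in $r$ and $\int_b^1\eta(u,r)\,dr$ is nonincreasing in $u$ for every $b$. At constant prevalence, this says that lower uncertainty gives a better ROC curve. Regret is measured against all rules of $(u,r)$.

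**Theorem 5.6.** *For nested models, fitting one threshold in each of $K$ equal uncertainty bins gives $E\,\mathrm{Reg}_t\le1/K+C\sqrt{K/N}$. Every algorithm has $E\,\mathrm{Reg}_{1/2}\ge cN^{-1/3}$ on some nested model.*

In this setting, equi-weight binning with $K\asymp N^{1/3}$ is therefore minimax optimal.

## 6 Conclusion

When uncertainty comes from label counts, regret $\varepsilon$ against the best unbinned boundary takes $\tilde\Theta(\tau/\varepsilon^2)$ hold-out points. A single threshold takes $\Theta(1/\varepsilon^2)$, while binned label fitting can require $\Omega(1/\varepsilon^4)$.

For fixed $\tau$ and $d$, a gap of $\sqrt{\log N}$ remains between Theorems 5.1 and 5.3. The latter concerns integer counts and independent hold-out regions, so rounded pseudo-counts are covered only through the term $\rho$. We have not evaluated the algorithms empirically. Further directions include (a) closing the logarithmic gap, (b) calibration under unrestricted dependence, and (c) multi-class decisions.

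## References

- J. Acharya, A. Jafarpour, A. Orlitsky and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. *COLT*, 2013.
- G. Arora, S. Merugu, A. Saladi and R. Rastogi. Leveraging uncertainty estimates to improve classifier performance. arXiv:2311.11723, 2023.
- B. Charpentier, D. Zügner and S. Günnemann. Posterior Network: uncertainty estimation without OOD samples via density-based pseudo-counts. *NeurIPS*, 2020.
- J. Chen. Empirical Bayes when estimation precision predicts parameters. arXiv preprint, 2022.
- J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie. Compound selection decisions: an almost SURE approach. arXiv preprint, 2025.
- K. Ciosek, B. Rafiee, S. Ghiassian and N. Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.
- G. Daras et al. Ambient Diffusion Omni: training good models with bad data. arXiv preprint, 2025.
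- R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- N. Ignatiadis, S. Saha, D. L. Sun and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA*, 2023.
- M. V. Johns and J. Van Ryzin. Convergence rates for empirical Bayes two-action problems I. Discrete case. *Annals of Mathematical Statistics*, 1971.
- X. Li and C. Yang. Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488, 2026.
- H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
- A. Weinstein, Z. Ma, L. D. Brown and C.-H. Zhang. Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *JASA*, 2018.
- C.-H. Zhang. Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, 1997.

## Appendix A: Preliminaries

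We use three standard facts.

- **Bernstein.** For a binomial variable with variance at most $v$, each tail at distance $x$ from the mean has probability at most $\exp(-x^2/(2v+2x/3))$. This is at most $e^{-\ell}$ when $x=\sqrt{2v\ell}+\ell$.
- **VC bound** (Dudley, 1978). For $m$ fixed points, independent uniform signs $\epsilon_i$ and a class of VC dimension at most $d$, $E\sup_h|\sum_i\epsilon_ih(x_i)|\le C\sqrt{dm}$.
- **Testing.** By Pinsker's inequality, every test between two laws with KL divergence at most $1/2$ has average error at least $1/4$.

**Proof of Lemma 3.1.** We have $\theta=\nu\varphi$ and $1-\theta=\tau\nu(1-\varphi)$. Also,

$$\varphi B_{n,\varphi}(j)=\tfrac{j+1}{M}B_{M,\varphi}(j+1),\qquad(1-\varphi)B_{n,\varphi}(j)=\tfrac{M-j}{M}B_{M,\varphi}(j).$$

The coefficient of $F(k)$ on the left of (1) is therefore $\nu\big(\frac kM+\frac{M-k}M\big)B_{M,\varphi}(k)$. Writing $\theta-t=(1-t)\theta-t(1-\theta)$ gives (2). ∎

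**Proof of Lemma 4.1.** By Hoeffding's inequality, with probability at least $1-1/N$ all the estimates have error at most $\varepsilon'$. The same then holds for $TP$ and every $U_\sigma$ of every mixture.

Fix $h^*$ as in the statement. The payoff $U_t(h)-U_t(h^*)$ is affine in $t$ and in the mixture $h$. By the minimax theorem, one mixture has payoff at least $-\varepsilon$ for all $t$. Taking $t=\sigma$ shows that it passes the empirical constraint. Taking $t=0$ gives $TP(h)\ge TP(h^*)-\varepsilon$. Empirical selection loses at most another $2\varepsilon'$. Finally, every possible output has $U_\sigma\ge0$. ∎

## Appendix B: Proofs of the Hardness Results

**Proof of Theorem 5.1.** Let $z$ be uniform on $d$ points, and let $\mathcal H_n$ contain all classifiers that depend on $z$ alone. For $d=1$, these are the two constant rules, which are thresholds of any score.

Put $N'=N/d$. Independently of $z$, give each integer $n\in[\tau,\sqrt{\tau N'}]$ probability $p_n=1/(nH)$. The normalizer satisfies $H\asymp\log(N'/\tau)$. For independent uniform signs $\xi_{z,n}$, set

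$$\theta=\tfrac12+\varepsilon\xi_{z,n},\qquad\varepsilon=c_0\sqrt{\tau H/N'}\le\tfrac14.$$

The best rule accepts exactly when $\xi_{z,n}=1$. Regret equals $\varepsilon$ times the probability of disagreeing with it.

Fix a cell $(z,n)$ and all the other signs. The decision in that cell tests its sign using the hold-out set and one further count $a$. Flipping the sign changes the log-odds of both $\theta$ and $\varphi$ by at most $9\varepsilon$. Throughout this range, $\varphi(1-\varphi)\le3/\tau$. One observation from the cell therefore contributes KL divergence at most $C\varepsilon^2(1+n/\tau)\le2C\varepsilon^2n/\tau$. The total is at most

$$C(N'p_n+1)\varepsilon^2n/\tau=Cc_0^2(1+nH/N')\le2Cc_0^2,$$

because $nH/N'\le H\sqrt{\tau/N'}\le1$. For small $c_0$, the average error in every cell is at least $1/4$. Some choice of signs thus gives expected regret at least $\varepsilon/4$. ∎

**Proof of Theorem 5.2.** Let $m=\lceil\sqrt N\rceil$ and $\varepsilon=m^{-1/2}$. Take $n$ uniform on $\{m,\dots,2m-1\}$ and $\theta=\frac12+(-1)^n\varepsilon$. The best rule accepts exactly the even levels. Fix an even level $n$.

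*Case 1: its bin contains another level of the support.* The bin then contains an adjacent odd level. By Berry–Esseen, $2\sqrt m(s-\frac12)$ is uniformly approximated by a normal variable with variance in $[\frac12,1]$. Its mean is $2$ on even levels and $-2$ on odd levels.

A common threshold of at least $1/2$ therefore rejects a constant fraction of the even level. A smaller threshold accepts a constant fraction of the odd level. Either way, the pair contributes at least $c\varepsilon/m$ to the regret.

*Case 2: it is alone in its bin.* The fitted rule $\mathbb 1[a\ge j]$ minimizes, over the candidates,

$$S(j)=\sum_{i:\,n_i=n,\ a_i<j}(2y_i-1).$$

Rejecting everything corresponds to $j=n+1$, and $S(n+1)/\sqrt m$ converges to $\mathcal N(2,1)$ uniformly over even levels. Let $\pi_0=\Phi(-3)/4$, where $\Phi$ is the standard normal distribution function. For large $N$, we have $P(S(n+1)<-\sqrt m)\ge3\pi_0$.

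The atoms of $a$ tend to zero, so we can choose $j_0$ with $P(a<j_0\mid n)\in[\pi_0/2,\pi_0]$. Given all levels and counts, the summands of $S$ are independent, with positive means and variances at most one. Kolmogorov's maximal inequality gives

$$P\Big(\min_{j\le j_0}S(j)\le-\sqrt m\Big)\le N\pi_0/m^2\le\pi_0.$$

Hence, on an event $E_n$ of probability at least $2\pi_0$, rejecting everything beats every $j\le j_0$. On $E_n$, the level contributes regret at least $\pi_0\varepsilon/(2m)$.

The events $E_n$ do not depend on the bins or candidates, and Case 1 uses each odd level at most twice. Every binned fit therefore has regret at least $(c\varepsilon/m)\sum_{n\text{ even}}\mathbb 1[E_n]$. Taking expectations proves the claim. ∎

## Appendix C: Analysis of the Virtual-Count Algorithm

**Lemma C.1.** *If $v>200\ell$, then*

$$\sum_r|\kappa(r)|\le C,\qquad\sum_r|\kappa(r+1)-\kappa(r)|\le C\sqrt{\ell/v}.$$

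*Moreover, for all $\varphi\in[0,1]$ and integers $j$ with $|j-M\mu|\le v/8$,*

$$|(\kappa*B_{M,\varphi})(j)-B_{M,\varphi}(j)|\le3e^{-\ell}.$$

*Proof.* Write $\kappa(r)=\Omega V(\Omega r)e^{-r^2/(2v)}$, where $V(x)=(\cos2x-\cos3x)/(\pi x^2)$. Both $|V|$ and $|V'|$ are at most $C/(1+x^2)$, and $3\Omega<\pi$. The Gaussian factor is at most one and has total variation two. This proves the first two bounds.

The Fourier transform of $V$ is the trapezoid $T$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. In particular, $|V|\le5/(2\pi)$, so $|\kappa(r)|\le e^{-r^2/(2v)}$. By Poisson summation, the Fourier series of $\kappa$ is

$$\hat\kappa(\omega)=E\sum_{q\in\mathbb Z}T\big((\omega+2\pi q-\zeta)/\Omega\big),\qquad\zeta\sim\mathcal N(0,1/v).$$

The translates have disjoint supports, so $0\le\hat\kappa\le1$. For $|\omega|\le\Omega$, we have $1-\hat\kappa(\omega)\le P(|\zeta|>\Omega)\le e^{-\ell}$.

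*Case 1: $M|\varphi-\mu|\le v/2$.* Then $M\varphi(1-\varphi)\ge v/2$. For $\Omega\le|\omega|\le\pi$,

$$|1-\varphi+\varphi e^{i\omega}|^M\le e^{-2M\varphi(1-\varphi)\sin^2(\omega/2)}\le e^{-v\omega^2/\pi^2}\le e^{-\ell}.$$

The Fourier series of $\kappa*B_{M,\varphi}-B_{M,\varphi}$ is thus bounded by $e^{-\ell}$ everywhere. Inversion gives the claim.

*Case 2: $M|\varphi-\mu|>v/2$.* Let $X\sim\mathrm{Bin}(M,\varphi)$. By stochastic monotonicity, its tail toward $M\mu$ is at most that of a binomial with mean $M\mu\pm v/2$, whose variance is at most $3v/2$. Bernstein's inequality gives

$$P(|X-M\mu|\le v/4)\le e^{-v/51}.$$

This also bounds $B_{M,\varphi}(j)$. Outside this event, $|j-X|\ge v/8$, so $|\kappa(j-X)|\le e^{-v/128}$. The error is at most $2e^{-v/51}+e^{-v/128}\le3e^{-\ell}$. ∎

**Lemma C.2.** *Let $M\ge\tau\ell$ and $\lambda_n=\sqrt{\tau\ell/M}$. Conditionally on any $(z,n,\theta)$:*

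*(a) Replacing a rule by $\mathbb 1[a>M\mu]$ outside $J$ lowers its utility by at most $e^{-\ell}$.*

*(b) $\sum_{j\in J}|w_j(a,y)|\le C\lambda_n$ for all $a,y$.*

*(c) If $M\le\tau N$, then $\sum_{j\in J}|E\,w_j-(\theta-t)B_{n,\varphi}(j)|\le3/N$.*

*(d) $|\theta-t|\,P(a\in J)\le C\lambda_n$.*

*Proof.* Since $Z\le\tau$ and $Z^2\mu(1-\mu)=t(1-t)\tau$,

$$ZW/M\le C\big(\sqrt{\tau\ell/M}+\tau\ell/M\big)\le C\lambda_n.\tag{4}$$

(a) If $\theta<t$, the change can hurt only when $a>M\mu+W$. If $\theta>t$, it can hurt only when $a<M\mu-W$. In either case, stochastic monotonicity bounds the probability by a tail of $\mathrm{Bin}(n,\mu)$ at distance at least $W-1$ from its mean. Bernstein's inequality bounds this by $e^{-\ell}$.

(b) Using $1-t=Z(1-\mu)$ and $t\tau=Z\mu$, the bracket in (3) equals

$$Z\Big[(j+1-\mu-M\mu)\,\kappa(j+1-k)+\mu(M-j)\big(\kappa(j+1-k)-\kappa(j-k)\big)\Big].$$

For $j\in J$, the two coefficients have absolute values at most $W+1$ and $v+W$. As $\tau^{y-1}\le1$,

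$$\sum_{j\in J}|w_j|\le\frac ZM\Big[(W+1)\sum_r|\kappa(r)|+(v+W)\sum_r|\kappa(r+1)-\kappa(r)|\Big]\le\frac{CZW}{M}.$$

The last step uses $v\le200W$ when $v\le200\ell$, and Lemma C.1 otherwise. Now apply (4).

(c) By (1), $E\,w_j$ is the right side of (2) with $B_{M,\varphi}$ replaced by $\kappa*B_{M,\varphi}$. There is no error when $v\le200\ell$. Otherwise $W+1\le v/8$, so Lemma C.1 applies at both $j$ and $j+1$. Each term then has error at most $3Ze^{-\ell}$. Since $M\le\tau N\le N^2$, the sum is at most $3\tau Me^{-\ell}\le3/N$.

(d) Put $D=M|\varphi-\mu|$. Since $\theta-t=Z\nu(\varphi-\mu)$, we have $|\theta-t|\le ZD/M$. If $D\le2(W+1)$, apply (4). Otherwise $a\in J$ implies $|a-n\varphi|\ge D/2$. The variance of $a$ is at most $v+D$, so Chebyshev's inequality gives

$$D\,P(a\in J)\le4(v/D+1)\le CW.$$

Apply (4) again. ∎

**Proof of Theorem 5.3.** Let $P$ be the law generated by the population, $P'$ the actual law, and $P_N$ the empirical law. Let $p_n$ and $p'_n$ be the masses of level $n$ under $P$ and $P'$. Regrets under the two laws differ by at most $4\rho$, so we bound regret under $P$.

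For $M<\tau\ell$, set $\lambda_n=1$, $J=\{0,\dots,n\}$ and $w_j=(y-t)\mathbb 1[j=a]$. Parts (a)–(c) of Lemma C.2 then hold trivially. At every level with $M\le\tau N$, the algorithm maximizes $P_Nf_{n,h}$ over $h\in\mathcal H_n$, where

$$f_{n,h}=\mathbb 1[\text{level}=n]\sum_{j\in J}w_j(a,y)\,h(z,j).$$

*Step 1: reduction to deviations.* By (c), $Pf_{n,h}$ is within $3p_n/N$ of the utility that $h$ earns on the counts $J$ of level $n$. Together with (a), this bounds the regret at that level by

$$2\sup_{h\in\mathcal H_n}|(P_N-P)f_{n,h}|+7p_n/N.$$

When $M>\tau N$, parts (a) and (d) bound the regret of any choice by $Cp_n\sqrt{\ell/N}$. By (b), the functions $f_{n,h}$ are uniformly bounded, and different levels have disjoint supports. Replacing $P$ by $P'$ in the deviations therefore costs $C\rho$ in total. Hence

$$\mathrm{Reg}_t\le2\Delta+C\sqrt{\ell/N}+C\rho,\qquad\Delta=\sum_{n:\,M\le\tau N}\ \sup_{h\in\mathcal H_n}|(P_N-P')f_{n,h}|.\tag{5}$$

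*Step 2: one level.* Let $\Gamma=C\lambda_n$ be the bound in (b). For each point at level $n$, independently draw an index $j$ with probability $|w_j|/\Gamma$ and attach the sign $\chi=\operatorname{sign}w_j$. With the remaining probability, and at all other levels, set $\chi=0$. Then $f_{n,h}$ is the conditional expectation of $\Gamma\chi h(z,j)$ given the point.

Let $N_n$ be the number of hold-out points at level $n$. Jensen's inequality, symmetrization and the VC bound give

$$E\sup_h|(P_N-P')f_{n,h}|\le\frac{2\Gamma}{N}E\sup_h\Big|\sum_i\epsilon_i\chi_ih(z_i,j_i)\Big|\le\frac{C\Gamma}{N}E\sqrt{dN_n}\le C\lambda_n\sqrt{\frac{dp'_n}{N}}.$$

*Step 3: all levels.* We have

$$\sum_{n:\,M\le\tau N}\lambda_n^2\le\tau\ell\sum_{1\le M\le\tau N}\frac1M\le C\tau\log^2N.$$

Since $\sum_np'_n=1$, Cauchy–Schwarz yields $E\Delta\le C\sqrt{\tau d/N}\log N$.

Changing one hold-out point affects at most two levels and changes $\Delta$ by at most $C/N$. By the bounded differences inequality, $\Delta\le E\Delta+C\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$. Substituting in (5) completes the proof. ∎

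**Proof of Corollary 5.4.** On the first $N$ points, run VCMT for all $t\in\{1/N,\dots,(N-1)/N\}$ and all rates $\tau'=e^{i/N}\le N$, $i=0,1,\dots$. Let $\mathcal F$ be the resulting family. Its size is polynomial in $N$.

One grid rate has $g=\tau'/\tau\in[e^{-1/N},1]$. Reweight the population by $\theta+g(1-\theta)$, normalize, and replace $\theta$ by $\theta/(\theta+g(1-\theta))$. With rate $\tau'$, this leaves $\varphi$ unchanged. The resulting data law is the original one with negatives reweighted by $g$, so it is within total variation distance $1/N$ of the original.

Apply Theorem 5.3 at this rate, with $\rho=1/N$ and $\delta=N^{-2}$, to each grid value of $t$. Since $U_t$ is 1-Lipschitz in $t$, passing to arbitrary $t\in[0,1]$ costs at most $2/N$. Lemma 4.1, applied to the second $N$ points, finishes the proof. ∎

## Appendix D: Analysis of the Other Algorithms

**Proof of Theorem 5.5.** Condition on the level $n$ of a test point and on the hold-out levels. Let $m=\#\{i:n_i\ge n\}$. By independence, the $m$ truncated points are i.i.d. from the law at level $n$. Symmetrization and the VC bound give conditional expected regret at most $C\sqrt{d/(m+1)}$.

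Rank the $N+1$ levels, breaking ties at random. The number ranked above the test point is uniform on $\{0,\dots,N\}$ and is at most $m$. Therefore

$$E\,\mathrm{Reg}_t\le\frac{C\sqrt d}{N+1}\sum_{j=0}^N\frac1{\sqrt{j+1}}\le2C\sqrt{\frac d{N+1}}.$$

For optimality, take constant evidence and $E[y]=\frac12\pm c/\sqrt N$, and apply the testing bound at $t=1/2$. ∎

**Proof of Theorem 5.6.** *Upper bound.* The best utility at uncertainty $u$ is

$$G(u)=\max_b\int_b^1(\eta(u,r)-t)\,dr.$$

It lies in $[0,1]$ and is nonincreasing. By nesting, the threshold that is optimal at $k/K$ earns at least $G(k/K)$ throughout bin $k$. No rule earns more than $G((k-1)/K)$ there. The approximation errors telescope to at most $1/K$.

By symmetrization and the VC bound, estimation costs at most $C/\sqrt{KN}$ per bin. The total is $C\sqrt{K/N}$.

*Lower bound.* Let $K=\lceil N^{1/3}\rceil$ and $\varepsilon=1/(144K)$. For independent uniform signs $\xi_1,\dots,\xi_K$, put

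$$A_k=\tfrac1{18}-(2k-1-\xi_k)\varepsilon,\qquad A'_k=\tfrac1{18}-(2k-1+\xi_k)\varepsilon.$$

Both sequences are nonincreasing and lie in $[\frac1{24},\frac1{18}]$. In uncertainty bin $k$, let $\eta-\frac12$ equal $-3A_k$, $6\xi_k\varepsilon$ and $3A'_k$ on the three successive thirds of the score range.

Then $\eta\in[\frac13,\frac23]$ is nondecreasing in $r$. The function $b\mapsto\int_b^1(\eta-\frac12)\,dr$ interpolates linearly between the values $0,A_k,A'_k,0$ at $b=0,\frac13,\frac23,1$. Every such model is therefore nested.

Flipping $\xi_k$ changes $\eta$ by at most $12\varepsilon$ on a set of mass $1/K$. The KL divergence between the two hold-out laws is at most $\frac92(12\varepsilon)^2N/K\le\frac1{32}$. Decisions in the middle third thus have average error at least $1/4$, and each error costs $6\varepsilon$. Some choice of signs gives expected regret at least $\varepsilon/2\ge cN^{-1/3}$. ∎
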